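# A SHORT PROOF OF PROJECTED STATIONARITY FOR LEARNED FEATURE INTERFACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An upstream system can influence a fixed contextual-bandit learner by rescaling its features. The CILOT method learns such a rescaling from repeated deployments. Its main guarantee is that, with a fixed batch size, the expected squared projected gradient after $M$ iterations is $O(M^{-1/2})$. The existing proof differentiates the learner's regression state twice and then solves coupled inequalities for the step length and the tracking error. We give a self-contained proof that needs neither step. The learner's score stays bounded when the rescaling is made complex, so Cauchy's estimate controls all of its derivatives. A projection inequality then reduces the convergence analysis to adding two estimates and telescoping. The proof covers the original step sizes and removes an explicit factor of the dimension from the smoothness and variance bounds.

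## 1 INTRODUCTION

A deployed bandit algorithm often cannot be modified, although the features supplied to it can. Anonymous (2027) model this situation with a *leader*, which rescales feature coordinates, and a *follower*, which runs an optimistic linear bandit with softmax action selection. Their method, CILOT, improves the leader's objective by projected ascent along averaged trajectory gradients.

The analysis culminates in their Theorem 4, a projected-stationarity guarantee at fixed batch size. Its proof occupies five appendices. Much of the work goes into bounding derivatives of the follower's score and into disentangling the leader's steps from the error of its averaged gradient. How much of this calculation does the theorem require?

We shorten both parts. For complex interfaces near the admissible box, the follower's regression matrix has positive definite real part. One chain of inequalities therefore bounds the score there, and derivative bounds follow without computing a derivative. For the leader, we use an ascent inequality that already contains the true gradient mapping. Adding it to a bound on the bias of the averaged gradient cancels the step length.

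**Contributions.**

- We prove the leader guarantee from the model assumptions, including the unbiasedness, variance and smoothness statements on which it rests. No lemma of the original paper is used.
- We obtain explicit constants for every $M\ge1$ and every step size $\eta$ with $\eta L\le1$, where $L$ is a smoothness constant.
- For fixed follower schedules, we replace the factor $d\alpha^{-6}$ in the smoothness and variance bounds by $\alpha^{-2}$. Here $d$ is the dimension and $\alpha$ is the smallest permitted scale.

For completeness we also prove the follower's regret bound. That argument is standard, and we claim no novelty for it. Theorems 1–4 are numbered to match the original paper.

## 2 RELATED WORK

**Averaged gradients under constraints.** The outer update is a form of the averaged stochastic approximation of Ruszczyński (1987). Ghadimi et al. (2020) proved its $M^{-1/2}$ rate, and Xiao et al. (2023) treated proximal and decentralized versions. Both use a merit function containing the optimal value of the projection subproblem.

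The closest argument to ours is that of Gao et al. (2024) for undamped proximal momentum. They combine the objective gap with a squared tracking error, using a recursion like that of Cutkosky & Mehta (2020), and convert step length to stationarity in a separate lemma. We borrow the combination and the recursion. Our projection inequality makes the conversion unnecessary. It is a constrained form of the polarization identity used by Li et al. (2021), and related comparisons of exact and inexact proximal steps appear in Reddi et al. (2016) and Li & Li (2018).

**Derivative bounds from holomorphy.** Complex coercivity followed by Cauchy's estimate is an established technique for parametric elliptic equations (Cohen et al., 2011), and we take the idea from there. Cauchy estimates have also been applied to ridge parameters (Jacot et al., 2020) and to covariance parameters in GP-UCB (Wang, 2026). Here they handle the prediction and the square-root bonus together, uniformly over histories.

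**Trajectory gradients and optimistic bandits.** The gradient estimator has the likelihood-ratio form of Williams (1992) and Baxter & Bartlett (2001). Like Anonymous (2027), we use orthogonality of score increments to bound its moments and the objective's curvature; see also Yuan et al. (2022). Our regret proof follows Abbasi-Yadkori et al. (2011), with the confidence bound derived by likelihood mixing as in Flynn et al. (2023) and Kirschner et al. (2025).

## 3 PROBLEM FORMULATION

We use the model of Anonymous (2027). Unmarked norms are Euclidean.

**Repeated deployments.** There are $K$ actions and a fixed feature map $\phi(x,a)\in\mathbb R^d$. The leader first selects $v\in\mathcal V=[\alpha,1]^d$, where $0<\alpha\le1$. A parameter $\theta^\star$ and contexts $x_1,\dots,x_H$ are then drawn. In round $t$ the follower sees the vectors $z_t(a)=\operatorname{Diag}(v)\phi(x_t,a)$, plays $a_t$, and receives
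$$Y_t=\langle\theta^\star,\phi(x_t,a_t)\rangle+\varepsilon_t.$$
Let $\mathcal I_t$ be the sigma-field generated by $x_t$ and all earlier contexts, actions and rewards.

**Assumption 1** (Statistical regularity). *We have $\|\phi(x,a)\|\le1$ for all $x,a$, and $\|\theta^\star\|\le S$ almost surely. Given $(\mathcal I_t,a_t,\theta^\star)$, the noise is centered and $\sigma_Y$-sub-Gaussian. Except in Theorem 2, we also require $|Y_t|\le R_Y$ almost surely.*

**Assumption 2** (Deployment exogeneity). *The law of $\theta^\star$ and the contexts is unaffected by $v$ and by the interaction. The conditional law of $Y_t$ given $(\mathcal I_t,a_t,\theta^\star)$ is the same for all $v$.*

**Follower regret.** For a fixed parameter $\theta^\star=\theta$, put
$$\operatorname{Reg}_H(v;\theta)=\mathbb E_v\sum_{t=1}^H\Big(\max_a\langle\theta,\phi(x_t,a)\rangle-\langle\theta,\phi(x_t,a_t)\rangle\Big).$$

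**Leader objective.** The utility $U_t\in[0,1]$ is a fixed measurable function of $(x_t,a_t,Y_t)$. For $\gamma\in(0,1)$, define
$$\omega_t=\frac{(1-\gamma)\gamma^{t-1}}{1-\gamma^H},\qquad \overline W_t=\sum_{n=t}^H\omega_n,\qquad J(v)=\sum_{t=1}^H\omega_t\,\mathbb E_vU_t .$$
The weights $\omega_t$ sum to one, and the expectation in $J$ includes $\theta^\star$.

## 4 THE CILOT METHOD

### 4.1 The Follower

Fix $\lambda>0$ and deterministic schedules $\beta_t\ge0$ and $\tau_t>0$. Writing $z_n=z_n(a_n)$, the follower computes
$$V_t=\lambda I+\sum_{n<t}z_nz_n^\top,\qquad \widehat\psi_t=V_t^{-1}\sum_{n<t}z_nY_n,\qquad r_t(a)=\sqrt{z_t(a)^\top V_t^{-1}z_t(a)}.$$
It samples $a_t$ from
$$\pi_t^v(a)\propto\exp\big(q_t(a)/\tau_t\big),\qquad q_t(a)=\langle\widehat\psi_t,z_t(a)\rangle+\beta_tr_t(a).\tag{1}$$

### 4.2 Trajectory Gradients

Derivatives in $v$ hold the realized contexts, actions and rewards fixed, and pass through $V_t$ and $\widehat\psi_t$. Set $\ell_t=\nabla\log\pi_t^v(a_t)$ and $e_n=\sum_{t\le n}\ell_t$. One deployment yields
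$$\widehat g(v)=\sum_{t=1}^H\Big(\sum_{n=t}^H\omega_nU_n\Big)\ell_t=\sum_{n=1}^H\omega_nU_ne_n.\tag{2}$$

**Theorem 1** (Unbiasedness). *Under Assumptions 1 and 2, $\mathbb E_v\widehat g(v)=\nabla J(v)$ for every $v\in\mathcal V$.*

### 4.3 Interface Updates

Start from $v_1\in\mathcal V$ and $s_0=0$. At iteration $m$, let $\widehat g_m$ be the average of (2) over $B$ fresh, conditionally independent deployments at $v_m$. With $\Pi$ denoting Euclidean projection, update
$$s_m=(1-\mu)s_{m-1}+\mu\widehat g_m,\qquad v_{m+1}=(1-\mu)v_m+\mu\,\Pi_{\mathcal V}(v_m+\eta s_m).\tag{3}$$
The output is $\widehat v=v_{\widehat m}$, where $\widehat m$ is independent and uniform on $\{1,\dots,M\}$. As in the original theorem, the averaging and damping weights are equal.

## 5 THEORETICAL GUARANTEES

**Follower guarantee.** One calibration serves all interfaces.

**Theorem 2** (Uniform regret). *Let Assumption 1 hold, let $\|\theta\|\le S$ and $\delta_0\in(0,1)$, and set*
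$$\delta_t=\frac{\delta_0}{t(t+1)},\qquad \beta_t=\frac{\sqrt\lambda S}{\alpha}+\sigma_Y\sqrt{2\log\frac1{\delta_t}+d\log\Big(1+\frac{t-1}{d\lambda}\Big)}.$$
*Then*
$$\sup_{v\in\mathcal V}\operatorname{Reg}_H(v;\theta)\le2\beta_H\sqrt{\Big(1+\frac1\lambda\Big)dH\log\Big(1+\frac H{d\lambda}\Big)}+(\log K)\sum_{t=1}^H\tau_t+2S\delta_0.$$
*For $\tau_t=\tau_0t^{-1/2}$, this is $\widetilde O(d\sqrt H)$.*

**Sensitivity and regularity.** The remaining results allow arbitrary schedules. Define
$$\kappa_t=\frac{3(R_Y\sqrt{t-1}+\beta_t)}{\sqrt{2\lambda}\,\tau_t},\qquad L=\frac8{\alpha^2}\sum_{t=1}^H\overline W_t(2\kappa_t+\kappa_t^2),\qquad \sigma^2=\frac4{\alpha^2}\sum_{t=1}^H\overline W_t\kappa_t^2.\tag{4}$$

**Theorem 3** (Regularity). *Under Assumptions 1 and 2, for every $v\in\mathcal V$, admissible history, context and action,*
$$\|\nabla\log\pi_t^v(a)\|\le\frac{4\kappa_t}\alpha,\qquad \|\nabla^2\log\pi_t^v(a)\|_{\rm op}\le\frac{16\kappa_t+4\kappa_t^2}{\alpha^2}.\tag{5}$$
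*Moreover, $\nabla J$ is $L$-Lipschitz on $\mathcal V$ and $\mathbb E_v\|\widehat g(v)\|^2\le\sigma^2$.*

**Leader guarantee.** Write
$$\mathcal G_\eta(v)=\frac{\Pi_{\mathcal V}(v+\eta\nabla J(v))-v}{\eta},\qquad \Delta_1=\sup_{\mathcal V}J-J(v_1).$$

**Theorem 4** (Fixed-batch projected stationarity). *Let Assumptions 1 and 2 hold, and let $M,B\ge1$. Run (3) with $\mu=M^{-1/2}$ and any $\eta>0$ such that $\eta L\le1$. Then*
$$\mathbb E\|\mathcal G_\eta(\widehat v)\|^2\le\frac1{\sqrt M}\Big(\frac{2\Delta_1}\eta+\|\nabla J(v_1)\|^2+\frac{\sigma^2}B\Big).\tag{6}$$
*The same holds with any other Lipschitz constant of $\nabla J$ in place of $L$, and any uniform bound on the variance of $\widehat g(v)$ in place of $\sigma^2$.*

The original theorem uses its own explicit constants $L_{\gamma,H}$ and $\sigma^2_{\gamma,H}$, recalled in Appendix E.3. It follows with those constants and its step sizes unchanged.

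**Corollary 1** (Theorem 4 of Anonymous, 2027). *Under Assumptions 1 and 2, take $\mu=M^{-1/2}$ and $\eta=c_\eta/L_{\gamma,H}$ with $0<c_\eta\le1/8$. Then $G_{\gamma,H}:=\sup_{\mathcal V}\|\nabla J\|$ is finite, and*
$$\mathbb E\|\mathcal G_\eta(\widehat v)\|^2\le\frac{2c_\eta^{-1}L_{\gamma,H}\Delta_1+G_{\gamma,H}^2}{\sqrt M}+\frac{9\sigma_{\gamma,H}^2}{2B\sqrt M}.$$

## 6 COMPARISON WITH EARLIER PROOFS

| Step | Anonymous (2027) | This paper |
|---|---|---|
| Score sensitivity | First and second derivatives of the ridge matrix, estimate, squared radius and radius (their E.3–E.6) | Inequality (10) and Cauchy's estimate |
| Unbiasedness, variance, smoothness | Separate likelihood-ratio and martingale arguments (their D, F, G) | The same tools, applied once to (13) |
| Outer loop | Two coupled bounds, absorption, then conversion to the gradient mapping (their H.2) | Add (14) and (15), then telescope |

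The general optimization results in Section 2 assume smoothness and bounded variance, so they could replace only the last row. For that row, our proof needs no regularity lemma for the projection subproblem, unlike Ghadimi et al. (2020). It also needs no tuned potential weight or conversion from step length, unlike Gao et al. (2024).

Cauchy's estimate has a small numerical cost. We show that $L\le(6\alpha^2/d)L_{\gamma,H}$ and $\sigma^2\le(9\alpha^4/(2d))\sigma_{\gamma,H}^2$. The constants in Theorem 3 can thus exceed the original ones only when $d\le5$, and then by a factor of at most six. The wider step-size range in Theorem 4 absorbs this factor.

## 7 CONCLUSION

The stationarity guarantee for CILOT follows from a bound on the follower's score at complex interfaces, the usual score identities, and one projection inequality. The model and the algorithm are unchanged, and the dependence on the dimension and on the smallest scale improves.

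## AI USE STATEMENT

This paper was written by an AI system. The proofs are given in full below and have not been machine-checked.

## REFERENCES

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

Anonymous. Learning feature interfaces to steer prescribed contextual bandits. Under review at ICLR, 2027.

J. Baxter and P. L. Bartlett. Infinite-horizon policy-gradient estimation. *Journal of Artificial Intelligence Research*, 15:319–350, 2001.

A. Cohen, R. DeVore, and C. Schwab. Analytic regularity and polynomial approximation of parametric and stochastic elliptic PDE's. *Analysis and Applications*, 9(1):11–47, 2011.

A. Cutkosky and H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.

H. Flynn, D. Reeb, M. Kandemir, and J. Peters. Improved algorithms for stochastic linear bandits using tail bounds for martingale mixtures. arXiv:2309.14298, 2023.

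Y. Gao, A. Rodomanov, and S. U. Stich. Non-convex stochastic composite optimization with Polyak momentum. arXiv:2403.02967, 2024.

S. Ghadimi, A. Ruszczyński, and M. Wang. A single timescale stochastic approximation method for nested stochastic optimization. *SIAM Journal on Optimization*, 30(1):960–979, 2020.

A. Jacot, B. Şimşek, F. Spadaro, C. Hongler, and F. Gabriel. Kernel alignment risk estimator: Risk prediction from training data. arXiv:2006.09796, 2020.

J. Kirschner, A. Krause, M. Meziu, and M. Mutný. Confidence estimation via sequential likelihood mixing. arXiv:2502.14689, 2025.

Z. Li and J. Li. A simple proximal stochastic gradient method for nonsmooth nonconvex optimization. *NeurIPS*, 2018.

Z. Li, H. Bao, X. Zhang, and P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*, 2021.

S. J. Reddi, S. Sra, B. Póczos, and A. J. Smola. Proximal stochastic methods for nonsmooth nonconvex finite-sum optimization. *NeurIPS*, 2016.

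A. Ruszczyński. A linearization method for nonsmooth stochastic programming problems. *Mathematics of Operations Research*, 12(1):32–49, 1987.

H. Wang. Convergence rates of GP-UCB with estimated covariance parameters. arXiv:2612.01049, 2026.

R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 8:229–256, 1992.

T. Xiao, X. Chen, K. Balasubramanian, and S. Ghadimi. A one-sample decentralized proximal algorithm for non-convex stochastic composite optimization. arXiv:2302.09766, 2023.

R. Yuan, R. M. Gower, and A. Lazaric. A general sample complexity analysis of vanilla policy gradient. *AISTATS*, 2022.

## A NOTATION AND PROOF ROADMAP

Appendix B proves Theorem 2 and is independent of the rest. Appendices C, D and E, in that order, form the complete proof of the leader guarantee.

We write $p^*$ for the conjugate transpose, $\|x\|_V^2=x^\top Vx$, and $\partial_\nu$ for differentiation along a real unit vector $\nu$. Two textbook facts are used.

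- **Cauchy's estimate.** If $F$ is holomorphic on $\{|\zeta|<R\}$ and $|F|\le\kappa$ there, then $|F^{(k)}(0)|\le k!\,\kappa R^{-k}$.
- **Projection optimality.** If $C$ is closed and convex, then $\langle x-\Pi_Cx,\Pi_Cx-c\rangle\ge0$ for every $x$ and every $c\in C$.

## B PROOF OF THEOREM 2

*Proof.* Fix $v$ and $\theta$, and let $\psi^\star=\operatorname{Diag}(v)^{-1}\theta$. Then $Y_n=\langle\psi^\star,z_n\rangle+\varepsilon_n$, with $\|\psi^\star\|\le S/\alpha$ and $\|z_n\|\le1$. The rank-one determinant formula and the AM–GM inequality give
$$\Gamma_t:=\log\det(V_t/\lambda)=\sum_{n<t}\log\big(1+r_n(a_n)^2\big)\le d\log\Big(1+\frac{t-1}{d\lambda}\Big).\tag{7}$$

**Step 1: confidence.** Put
$$N(\psi)=\sum_{n<t}\big[\varepsilon_n^2-(Y_n-\langle\psi,z_n\rangle)^2\big],\qquad Z_t=\|\psi^\star-\widehat\psi_t\|_{V_t}^2-\lambda\|\psi^\star\|^2.$$
The ridge loss at $\psi$ exceeds its minimum by $\|\psi-\widehat\psi_t\|_{V_t}^2$. Comparing its values at $\psi$ and $\psi^\star$ yields
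$$N(\psi)-\lambda\|\psi\|^2=Z_t-\|\psi-\widehat\psi_t\|^2_{V_t}.\tag{8}$$

Suppose $\sigma_Y>0$. The $n$th summand of $N(\psi)$ is $2\varepsilon_nc_n-c_n^2$, where $c_n=\langle\psi-\psi^\star,z_n\rangle$. Successive conditioning and sub-Gaussianity give $\mathbb E\exp(N(\psi)/(2\sigma_Y^2))\le1$ for each fixed $\psi$. Integrate over $\psi\sim\mathcal N(0,\sigma_Y^2\lambda^{-1}I)$, using Tonelli's theorem and (8), to obtain
$$\mathbb E\exp\Big(\frac{Z_t}{2\sigma_Y^2}-\frac{\Gamma_t}2\Big)\le1.$$
By Markov's inequality, $Z_t\le\sigma_Y^2(\Gamma_t+2\log(1/\delta_t))$ with probability at least $1-\delta_t$. If $\sigma_Y=0$, then $N\le0$, and (8) at $\psi=\widehat\psi_t$ gives $Z_t\le0$. In both cases the event $\mathcal E_t=\{\|\psi^\star-\widehat\psi_t\|_{V_t}\le\beta_t\}$ has probability at least $1-\delta_t$.

**Step 2: regret.** On $\mathcal E_t$, the mean reward of each action lies in $[q_t(a)-2\beta_tr_t(a),\,q_t(a)]$. By (1), every action satisfies $q_t(a)-q_t(a_t)\le\tau_t\log(1/\pi_t^v(a_t))$. The regret in round $t$ is therefore at most
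$$2\beta_Hr_t(a_t)+\tau_t\log\frac1{\pi_t^v(a_t)}+2S\,\mathbf 1_{\mathcal E_t^c}.$$
The middle term has mean at most $\tau_t\log K$, because entropy is at most $\log K$. The last terms contribute at most $2S\delta_0$ in total expectation.

For $0\le x\le1/\lambda$ we have $x\le(1+1/\lambda)\log(1+x)$. Applying this to $x=r_t(a_t)^2$ and using Cauchy–Schwarz gives
$$\sum_{t\le H}r_t(a_t)\le\sqrt{(1+1/\lambda)H\,\Gamma_{H+1}}.$$
Now (7) gives the stated bound, which does not depend on $v$. □

## C THE SCORE AT COMPLEX INTERFACES

Let
$$\Omega=\{w\in\mathbb C^d:\|w-v\|_\infty<\alpha/2\text{ for some }v\in\mathcal V\}.$$

**Lemma 1.** *Fix a round $t$, a history with rewards bounded by $R_Y$, a context and an action $a$. The logit $f_a=q_t(a)/\tau_t$, as a function of the interface, extends holomorphically to $\Omega$ with $|f_a|\le\kappa_t$. Hence*
$$|\partial_\nu^kf_a(v)|\le k!\,(2/\alpha)^k\kappa_t\qquad(v\in\mathcal V,\ k\ge1).$$
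*At real points within distance $\alpha/4$ of $\mathcal V$, the same bound holds with $4/\alpha$ in place of $2/\alpha$.*

*Proof.* Write $\phi=\phi(x_t,a)$. If $\phi=0$, then $f_a\equiv0$, so assume $\phi\ne0$. Let $X$ have rows $\phi(x_n,a_n)^\top$ for $n<t$, let $y=(Y_n)_{n<t}$, and set
$$A(w)=X^\top X+\lambda\operatorname{Diag}(w)^{-2}.$$
For positive real $w$ we have $V_t=\operatorname{Diag}(w)A(w)\operatorname{Diag}(w)$, which is the change of coordinates used by Anonymous (2027). The diagonal factors cancel in (1), leaving
$$\tau_tf_a(w)=y^\top Xp+\beta_t\sqrt{\phi^\top p},\qquad p=A(w)^{-1}\phi.\tag{9}$$

Now let $w\in\Omega$. Each coordinate satisfies $|w_i-v_i|<v_i/2$ for some $v_i\le1$. Thus $|\arg w_i|<\pi/6$ and $|w_i|<3/2$, so $\operatorname{Re}(w_i^{-2})\ge\frac12\cdot\frac49$. With $\lambda_0=2\lambda/9$, the Hermitian part of $A(w)$ is therefore at least $X^\top X+\lambda_0I$.

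It follows that $A(w)$ is invertible, and that $p$ is holomorphic and nonzero. Since $\phi$ is real, $\phi^\top p$ is the complex conjugate of $p^*\phi=p^*A(w)p$. Consequently,
$$\|Xp\|^2+\lambda_0\|p\|^2\ \le\ \operatorname{Re}(\phi^\top p)\ \le\ |\phi^\top p|\ \le\ \|p\|.\tag{10}$$

Comparing the two ends gives $\|p\|\le1/\lambda_0$. Hence both $\|Xp\|^2$ and $|\phi^\top p|$ are at most $1/\lambda_0$. The chain also gives $\operatorname{Re}(\phi^\top p)>0$, so (9), with the principal square root, is holomorphic on $\Omega$. Its size is bounded by
$$|f_a(w)|\le\frac{\|y\|+\beta_t}{\tau_t\sqrt{\lambda_0}}\le\kappa_t.$$
Apply Cauchy's estimate to $\zeta\mapsto f_a(v+\zeta\nu)$, with radius $\alpha/2$ or $\alpha/4$ respectively. □

## D PROOF OF THEOREMS 1 AND 3

*Proof.* **Step 1: scores.** Write $\pi=\pi_t^v$. Differentiating $\log\pi(a)=f_a-\log\sum_be^{f_b}$ gives
$$\nabla\log\pi(a)=\nabla f_a-\mathbb E_{b\sim\pi}\nabla f_b,\qquad \partial_\nu^2\log\pi(a)=\partial_\nu^2f_a-\mathbb E_{b\sim\pi}\partial_\nu^2f_b-\operatorname{Var}_{b\sim\pi}(\partial_\nu f_b).\tag{11}$$
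Lemma 1 gives $\|\nabla f_a\|\le2\kappa_t/\alpha$ and $|\partial_\nu^2f_a|\le8\kappa_t/\alpha^2$. This proves (5).

By (11), $\mathbb E_v[\ell_t\mid\mathcal I_t]=0$. Since a variance is at most the corresponding second moment, $\mathbb E_v[\|\ell_t\|^2\mid\mathcal I_t]\le4\kappa_t^2/\alpha^2$. Earlier scores are $\mathcal I_t$-measurable, so cross terms vanish and
$$\mathbb E_v\|e_n\|^2\le\frac4{\alpha^2}\sum_{t\le n}\kappa_t^2.\tag{12}$$

**Step 2: the objective.** Let $\mathbb E_0$ refer to a deployment with uniformly random actions. By Assumption 2, only the action probabilities change when the follower plays instead. The first $n$ rounds under $v$ thus have density $\rho_n(v)=\prod_{t\le n}K\pi_t^v(a_t)$ with respect to the uniform-action law, and
$$J(v)=\sum_{n=1}^H\omega_n\,\mathbb E_0[U_n\rho_n(v)].\tag{13}$$
The densities are positive, so $|Y_t|\le R_Y$ almost surely under this law too.

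By Lemma 1 and (11), $\rho_n$ and its first two derivatives are bounded on a neighborhood of $\mathcal V$, uniformly over trajectories. Formula (13) therefore defines $J$ on that neighborhood and may be differentiated twice under the expectation. Using $\nabla\rho_n=\rho_ne_n$, we get
$$\nabla J(v)=\sum_n\omega_n\mathbb E_v[U_ne_n],\qquad \partial_\nu^2J(v)=\sum_n\omega_n\mathbb E_v\Big[U_n\Big(\langle\nu,e_n\rangle^2+\sum_{t\le n}\partial_\nu^2\log\pi_t^v(a_t)\Big)\Big].$$
The first identity is Theorem 1. In the second, apply $0\le U_n\le1$, (5) and (12):
$$|\partial_\nu^2J(v)|\le\sum_n\omega_n\sum_{t\le n}\frac{16\kappa_t+8\kappa_t^2}{\alpha^2}=L.$$
Since $\mathcal V$ is convex, $\nabla J$ is $L$-Lipschitz there. Finally, Jensen's inequality in (2), followed by (12), gives
$$\mathbb E_v\|\widehat g(v)\|^2\le\sum_n\omega_n\mathbb E_v\|e_n\|^2\le\sigma^2.\qquad\square$$

## E OUTER-LOOP CONVERGENCE

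### E.1 A Projection Inequality

**Lemma 2.** *Let $C\subseteq\mathbb R^d$ be closed and convex, with $0\in C$. For $s,g\in\mathbb R^d$, put $u=\Pi_Cs$ and $G=\Pi_Cg$. Then*
$$2\langle g,u\rangle\ge\|G\|^2+\|u\|^2-\|s-g\|^2.$$

*Proof.* On expanding, the left side minus the right side equals
$$\|(s-u)-(g-G)\|^2+2\langle s-u,u-G\rangle+2\langle g-G,G\rangle.$$
Both inner products are nonnegative by projection optimality, applied with $(x,c)=(s,G)$ and $(x,c)=(g,0)$. □

### E.2 Proof of Theorem 4

*Proof.* Put $g_m=\nabla J(v_m)$. Let $u_m$ and $G_m$ be the projections of $s_m$ and $g_m$ onto $(\mathcal V-v_m)/\eta$, a closed convex set containing $0$. Then $G_m=\mathcal G_\eta(v_m)$ and $v_{m+1}=v_m+\mu\eta u_m$.

Smoothness, the condition $\eta L\le1$ and Lemma 2 give
$$\begin{aligned}\frac2\eta\big(J(v_m)-J(v_{m+1})\big)&\le-2\mu\langle g_m,u_m\rangle+\mu^2\|u_m\|^2\\&\le\mu\|s_m-g_m\|^2-\mu(1-\mu)\|u_m\|^2-\mu\|G_m\|^2.\end{aligned}\tag{14}$$

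Let $D_m=(1-\mu)(s_{m-1}-g_m)$, the conditional bias of $s_m$. We have $\|g_{m+1}-g_m\|\le L\mu\eta\|u_m\|\le\mu\|u_m\|$. The triangle inequality and convexity of the square then give
$$\begin{aligned}\|D_{m+1}\|^2&\le\big((1-\mu)\|s_m-g_m\|+\mu(1-\mu)\|u_m\|\big)^2\\&\le(1-\mu)\|s_m-g_m\|^2+\mu(1-\mu)\|u_m\|^2.\end{aligned}\tag{15}$$

Adding (14) and (15) cancels $u_m$:
$$\mu\|G_m\|^2\le\frac2\eta\big(J(v_{m+1})-J(v_m)\big)+\|s_m-g_m\|^2-\|D_{m+1}\|^2.\tag{16}$$

Now $s_m-g_m=D_m+\mu(\widehat g_m-g_m)$, and $D_m$ is determined before batch $m$ is drawn. Given the earlier batches, Theorems 1 and 3 show that $\widehat g_m-g_m$ is an average of $B$ independent centered vectors, each with second moment at most $\sigma^2$. Thus
$$\mathbb E\|s_m-g_m\|^2\le\mathbb E\|D_m\|^2+\mu^2\sigma^2/B.$$
In expectation, (16) therefore telescopes to
$$\mu\sum_{m=1}^M\mathbb E\|G_m\|^2\le\frac{2\Delta_1}\eta+\|D_1\|^2+\frac{M\mu^2\sigma^2}B.$$
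Since $s_0=0$, we have $\|D_1\|\le\|\nabla J(v_1)\|$. Dividing by $\mu M=\sqrt M$ proves (6). The constants $L$ and $\sigma^2$ were used only as Lipschitz and variance bounds, which gives the last assertion. □

### E.3 Proof of Corollary 1

*Proof.* Only the definitions of the original constants are needed. Written out from Table 2 and Appendix G of Anonymous (2027), they are
$$L_{\gamma,H}=d\sum_t\overline W_t\Big(\frac{2Q_{2,t}}{\tau_t}+\frac{6Q_{1,t}^2}{\tau_t^2}\Big),\qquad \sigma^2_{\gamma,H}=4d\sum_t\overline W_t\frac{Q_{1,t}^2}{\tau_t^2},$$
where
$$Q_{1,t}=\frac{2R_Y\sqrt{t-1}+\beta_t}{\alpha^3\sqrt\lambda},\qquad Q_{2,t}=\frac{(8+6\alpha^2)R_Y\sqrt{t-1}+(5+3\alpha^2)\beta_t}{\alpha^6\sqrt\lambda}.$$
Set $k_t=(R_Y\sqrt{t-1}+\beta_t)/(\sqrt\lambda\,\tau_t)$. Then $Q_{1,t}/\tau_t\ge\alpha^{-3}k_t$ and $Q_{2,t}/\tau_t\ge8\alpha^{-4}k_t$. Substituting $\kappa_t=3k_t/\sqrt2$ in (4) gives
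$$L=\alpha^{-2}\sum_t\overline W_t\big(24\sqrt2\,k_t+36k_t^2\big)\le\frac{6\alpha^2}dL_{\gamma,H},\qquad \sigma^2=18\alpha^{-2}\sum_t\overline W_tk_t^2\le\frac{9\alpha^4}{2d}\sigma_{\gamma,H}^2.$$
Hence $\eta L\le6c_\eta\le3/4$, and Theorem 4 applies. Theorems 1 and 3 and Jensen's inequality give $G_{\gamma,H}\le\sigma<\infty$. Substituting $\eta=c_\eta/L_{\gamma,H}$, $\|\nabla J(v_1)\|\le G_{\gamma,H}$ and $\sigma^2\le\frac92\sigma^2_{\gamma,H}$ in (6) completes the proof. □
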